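# CONSTANT BURER-MONTEIRO WIDTH SUFFICES FOR CONVEX RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convex program for a vector-output two-layer ReLU network has one matrix variable per activation pattern. Its Burer-Monteiro factorization replaces each matrix by $m$ cone-constrained rank-one terms. We ask whether $m$ must grow with the size of the problem, as it does in all earlier guarantees known to us. It need not. For every dataset, number of outputs and non-negative differentiable convex loss, width $m=67$ attains the convex optimum and leaves no spurious valley. At width $m=134$, every sublevel set is connected. The same constants hold for ReLU convolutional and self-attention networks. The result depends on keeping all activation regions: if patterns are subsampled, the worst-case width for $d$ inputs and $2\le c<d$ outputs is exactly $dc-\binom c2$. We also give a three-sample problem that has a spurious local minimum at every width.

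## 1 INTRODUCTION

Training a two-layer ReLU network with weight decay can be written as a convex program, with one block of variables for each activation pattern of the data (Pilanci & Ergen, 2020). With $d$ inputs and $c$ outputs, each block is a $d\times c$ matrix, penalized by a nuclear norm whose left factors must lie in a cone (Sahiner et al., 2021).

This norm is hard to evaluate. Sahiner et al. (2024) therefore apply the Burer-Monteiro (BM) factorization, which stores each block as $m$ rank-one terms. Their proposed guide for choosing $m$ is the rank of a convex solution, which can be as large as $\min\{d,c\}$. For linear activation, that much width is necessary in the worst case.

The ReLU factorization has a feature with no linear counterpart. Its cones overlap along their boundaries, so a neuron on a boundary can be stored in any of several blocks. For example, with identity data, squared loss, weight decay $\beta$ and labels $(1+\beta)I$, the neurons $e_1,\dots,e_d$ are optimal. They can be stored in one block of rank $d$, or in $d$ blocks of rank one. This suggests a question:

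> *When neighboring blocks can share the load, must the width of a block grow with the problem at all?*

We show that the answer is no, both for attaining the optimum and for removing spurious valleys.

### 1.1 CONTRIBUTIONS

- We prove that width $67$ is exact and has no spurious valleys, and that width $134$ has connected sublevel sets (Theorem 3.1). No general-position assumption is needed.
- We extend both statements to ReLU convolutional and self-attention networks (Corollaries 3.4 and 3.5).
- We determine the exact worst-case width when activation patterns are subsampled (Theorem 4.1).
- We show that no width rules out spurious local minima (Proposition 4.2).

### 1.2 RELATED WORK

**Burer-Monteiro factorization.** General guarantees for the method of Burer & Monteiro (2003) require a width that grows with the number of constraints (Boumal et al., 2016). For nuclear norm regularization, the required width depends on the solution rank and the conditioning (Ouyang et al., 2025). For structured factors, Haeffele & Vidal (2017, Proposition 2) show that $dc$ columns suffice for exactness, and this applies to each of our blocks. We use their technique of certifying optimality through a zero column. Zhang (2025) shows that non-negativity constraints can create spurious local minima.

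**Width of convex neural networks.** With one output, two neurons per pattern suffice (Pilanci & Ergen, 2020). With several outputs, the completely positive formulation of Sahiner et al. (2021) gives $d(d+1)/2$ per pattern, by Carathéodory's theorem. For $n$ samples, $\min\{n^2,nc\}$ neurons suffice in total (Shenouda et al., 2024). The landscape guarantee of Kim et al. (2025) uses $nc+1$ neurons, and extends scalar-output results such as those of Wang et al. (2022). All of these vector-output bounds grow with the problem.

**Counting sign patterns.** A set system strongly shatters at most as many sets as it has members (Bollobás & Radcliffe, 1995). Our Lemma A.1 is a subspace version of this inequality for hyperplane arrangements, using the sign monomials of Varchenko & Gelfand (1987). The idea of bounding a density by counting monomials was suggested by Pabbaraju (2026).

## 2 PRELIMINARIES

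Throughout, $X\in\mathbb R^{n\times d}$ is arbitrary, $\beta>0$, and $F:\mathbb R^{n\times c}\to[0,\infty)$ is convex and differentiable. Unmarked norms are Euclidean or Frobenius. For a subspace $W$, let $\mathrm{Sym}(W):=\mathrm{span}\{ww^\top:w\in W\}$. Proofs are collected in Appendix A.

### 2.1 THE CONVEX PROGRAM AND ITS FACTORIZATION

Let $D_1,\dots,D_P$ be the distinct patterns $\mathrm{diag}(\mathbb 1\{Xu\ge0\})$, and let $\mathcal K_j:=\{u:(2D_j-I)Xu\ge0\}$. On $\mathcal K_j$ we have $D_jXu=(Xu)_+$. For a set $\mathcal J\subseteq[P]$ of patterns, the convex program is

$$
p^*_{\mathcal J}:=\min_{Z_j}\ F\Big(\sum_{j\in\mathcal J}D_jXZ_j\Big)+\beta\sum_{j\in\mathcal J}\|Z_j\|_{*,\mathcal K_j}. \tag{1}
$$

Here $\|Z\|_{*,\mathcal K}$ is the least value of $\frac12\sum_i(\|u_i\|^2+\|v_i\|^2)$ over finite decompositions $Z=\sum_iu_iv_i^\top$ with $u_i\in\mathcal K$. Thus $p^*:=p^*_{[P]}$ is the optimal training objective over ReLU networks of all finite widths.

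The BM factorization of width $m$ minimizes

$$
f:=F\Big(\sum_{j\in\mathcal J}D_jXU_jV_j^\top\Big)+\frac\beta2\sum_{j\in\mathcal J}\big(\|U_j\|^2+\|V_j\|^2\big) \tag{2}
$$

over $V_j\in\mathbb R^{c\times m}$ and $U_j\in\mathbb R^{d\times m}$ with columns in $\mathcal K_j$. For $\mathcal J=[P]$ this is equation (21) of Sahiner et al. (2024). We call a pair $(u,v)$ of corresponding columns of $U_j$ and $V_j$ a *column*, and the argument of $F$ the *prediction*.

Sublevel sets are taken within the feasible set. A *spurious valley* is a connected component of some $\{f<\alpha\}$ that contains no global minimizer.

### 2.2 THE ARRANGEMENT OF THE DATA

Let $H_k=a_k^\perp$, $k\in[N]$, be the distinct hyperplanes orthogonal to nonzero rows of $X$. A *face* $\phi$ is the closure of a nonempty set of the form $\{u:\mathrm{sign}(a_k^\top u)=s_k(\phi)\ \forall k\}$, with $s_k(\phi)\in\{-1,0,1\}$. The face *of* a point is the smallest face containing it.

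Faces of codimension $0$, $1$ and $2$ are *chambers*, *walls* and *ridges*. Each chamber equals $\mathcal K_j$ for the pattern $j$ of its interior. A *flat* $L$ is the span of a face, and $I(L):=\{k:L\subseteq H_k\}$.

Since $t_+=(t+|t|)/2$, there are vectors $g_k\in\mathbb R^n$ with $(Xu)_+=\frac12Xu+\sum_k|a_k^\top u|\,g_k$. Define

$$
M_\phi:=\tfrac12X+\sum_ks_k(\phi)g_ka_k^\top,\qquad \ell_\phi:=\sum_ks_k(\phi)a_k,\qquad \ell(u):=\sum_k|a_k^\top u|.
$$

For $u\in\phi$ we then have $(Xu)_+=M_\phi u$ and $\ell(u)=\ell_\phi^\top u$.

## 3 CONSTANT WIDTH FOR CONVEX RELU NETWORKS

### 3.1 MLPs

**Theorem 3.1.** *Suppose that $\mathcal J$ contains the pattern of every chamber, as it does when $\mathcal J=[P]$.*

1. *If $m\ge67$, every connected component of every set $\{f<\alpha\}$ contains a point where $f=p^*$.*
2. *If $m\ge134$, all nonempty sets $\{f<\alpha\}$ and $\{f\le\alpha\}$ are connected.*

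In particular, (1) has a solution whose blocks all have rank at most $67$. At that width, every point is joined to a global optimum by a path along which $f$ exceeds its starting value by as little as we wish.

The proof compares two bounds on the dimension of one space. Let $\mathcal T$ be a set of chambers. Call a face *enclosed* if every chamber containing it belongs to $\mathcal T$. For a symmetric matrix $S\in\mathbb R^{n\times n}$ and $\eta\ge0$, let

$$
Q_\phi^\eta:=(1+\eta)I-M_\phi^\top SM_\phi .
$$

Call $\eta$ *regular* if each form $Q_\phi^\eta$ is nondegenerate on $\mathrm{span}\,\phi$. All but finitely many $\eta$ are regular. For regular $\eta$, define

$$
\mathcal V(\mathcal T,S,\eta):=\sum_{C\in\mathcal T}\ \sum_{\substack{\phi\subseteq C\\ \phi\text{ enclosed}}}\mathrm{Sym}\Big(M_C(Q_C^\eta)^{-1}\big(\phi^\perp+\mathbb R\ell_C\big)\Big). \tag{3}
$$

We will take $\mathcal T$ to be the chambers whose blocks cannot be relieved by passing neurons to neighbors. After a small perturbation, stationarity places the matrices $(Xu)_+(Xu)_+^\top$ of their neurons in $\mathcal V$.

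To break ties, we reward neurons that lie on many hyperplanes. Mark $m_0\le m$ columns in the block of each chamber, let $\kappa(u):=\#\{k:a_k^\top u=0\}$, and set

$$
f_\epsilon:=f-\frac{\beta\epsilon}2\sum_{\text{marked}}\kappa(u)\ell(u)^2+\frac{\beta\epsilon}2\sum_{\text{unmarked}}\|u\|^2 .
$$

**Lemma 3.2.** *Let $\mathcal J$ be as in Theorem 3.1, and let $\mathcal O$ be a component of $\{f<\alpha\}$. For every sufficiently small $\epsilon>0$, there are a minimizer of $f_\epsilon$ on $\overline{\mathcal O}$, a set $\mathcal T$ of chambers and a symmetric matrix $S$ such that:*

*(a) if $\mathcal T=\emptyset$, then at this minimizer $f_\epsilon\le p^*$ and all unmarked columns vanish;*

*(b) $\dim\mathcal V(\mathcal T,S,\eta)\ge m_0|\mathcal T|$ for all sufficiently small $\eta>0$.*

The opposite bound is the main step. It holds even though the average number of enclosed faces per chamber is unbounded.

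**Lemma 3.3.** *For every $\mathcal T$, every symmetric $S$ and every regular $\eta$,*

$$
\dim\mathcal V(\mathcal T,S,\eta)\le66\,|\mathcal T|.
$$

The constant is $66=\dim\mathrm{Sym}(\mathbb R^{11})$, and arises from attaching an auxiliary $11$-dimensional space to each chamber. With $m_0=67$, the two lemmas force $\mathcal T$ to be empty.

### 3.2 CNNs

For patch matrices $X_i\in\mathbb R^{K\times h}$ and a pooling matrix $P_a\in\mathbb R^{a\times K}$, a convolutional unit contributes $VP_a(X_iu)_+$ to sample $i$, where $V\in\mathbb R^{c\times a}$. The convex blocks have size $h\times ac$.

**Corollary 3.4.** *Theorem 3.1 holds for the factorized ReLU CNN of Sahiner et al. (2024, equation (27)), for every filter size and pooling matrix.*

### 3.3 MULTI-HEAD SELF-ATTENTION

A ReLU attention head contributes $(X_iUX_i^\top)_+X_iV$ to sample $i$. The convex blocks have size $d^2\times dc$.

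**Corollary 3.5.** *Theorem 3.1 holds for the factorized ReLU self-attention network of Sahiner et al. (2024, equation (138)), where $m$ counts heads per activation pattern.*

## 4 EXACT EXAMPLES: THE LIMITS OF THE GUARANTEE

Implementations usually keep only a sample of the patterns. This can remove the neighbors on which Theorem 3.1 relies, and we can determine the resulting cost exactly.

**Theorem 4.1.** *Let $2\le c<d$ and $m^\star:=dc-\binom c2$. Width $m^\star$ attains $p^*_{\mathcal J}$ for every $X$, $F$, $\beta$ and $\mathcal J$. There is a squared-loss instance with $|\mathcal J|=1$, whose unique convex solution has rank $c$, for which no smaller width does.*

For $c=d-1$, this threshold equals $d(d+1)/2-1$, the maximal cp-rank of a completely positive matrix of rank $d$ (Barioli & Berman, 2003).

Even with all patterns present, "valley" cannot be replaced by "local minimum".

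**Proposition 4.2.** *There is a squared-loss instance with $n=3$, $d=c=2$ and $\mathcal J=[P]$ for which (2) has a non-global local minimum at every width $m\ge1$.*

The example duplicates neurons, a device that goes back to Fukumizu & Amari (2000). It shows that the rank criterion of Sahiner et al. (2024, Theorem 3.3), stated for norm penalties, does not carry over to the cone constraints of their Remark 3.2.

## 5 CONCLUSION

When every activation region is kept, a constant BM width makes convex ReLU training exact and free of spurious valleys. When patterns are subsampled, the required width can be of order $dc$.

Theorem 3.1 does not reduce the number of blocks, which can be exponential in the rank of the data, and it is not a convergence theorem for gradient descent. We have not determined the best constant. In particular, we know of no example in which its first part fails at $m=1$.

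## REFERENCES

- F. Barioli and A. Berman (2003). The maximal cp-rank of rank $k$ completely positive matrices. *Linear Algebra Appl.* 363.
- B. Bollobás and A. J. Radcliffe (1995). Defect Sauer results. *J. Combin. Theory Ser. A* 72.
- N. Boumal, V. Voroninski and A. Bandeira (2016). The non-convex Burer-Monteiro approach works on smooth semidefinite programs. *NeurIPS*.
- S. Burer and R. Monteiro (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95.
- K. Fukumizu and S. Amari (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13.
- B. Haeffele and R. Vidal (2017). Structured low-rank matrix factorization: global optimality, algorithms, and applications. arXiv:1708.07850.
- S. Kim, A. Mishkin and M. Pilanci (2025). Exploring the loss landscape of regularized neural networks via convex duality. *ICLR*.
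- W. Ouyang, T. K. Pong and M.-C. Yue (2025). Burer-Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349.
- C. Pabbaraju (2026). The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
- M. Pilanci and T. Ergen (2020). Neural networks are convex regularizers. *ICML*.
- A. Sahiner, T. Ergen, J. Pauly and M. Pilanci (2021). Vector-output ReLU neural network problems are copositive programs. *ICLR*.
- A. Sahiner, T. Ergen, B. Ozturkler, J. Pauly, M. Mardani and M. Pilanci (2024). Scaling convex neural networks with Burer-Monteiro factorization. *ICLR*. Our equation and theorem numbers follow the anonymous manuscript version.
- J. Shenouda, R. Parhi, K. Lee and R. Nowak (2024). Variation spaces for multi-output neural networks. *JMLR* 25.
- A. Varchenko and I. Gelfand (1987). Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* 21.
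- Y. Wang, J. Lacotte and M. Pilanci (2022). The hidden convex optimization landscape of regularized two-layer ReLU networks. *ICLR*.
- R. Y. Zhang (2025). Nonnegative low-rank matrix recovery can have spurious local minima. arXiv:2505.03717.

# A PROOFS

## A.1 AN IDENTITY FOR THE OBJECTIVE

Fix $\hat Y\in\mathbb R^{n\times c}$ and put

$$
\Lambda:=-\nabla F(\hat Y)/\beta,\qquad \psi(u):=\Lambda^\top(Xu)_+,\qquad q(u):=\|u\|^2-\|\psi(u)\|^2 .
$$

Completing squares shows that every finite network with prediction $Y'$ has objective

$$
f=f_0+\Delta(Y')+\frac\beta2\sum_{(u,v)}\Big(q(u)+\|v-\psi(u)\|^2\Big), \tag{4}
$$

where $f_0:=F(\hat Y)+\beta\langle\Lambda,\hat Y\rangle$ and

$$
\Delta(Y'):=F(Y')-F(\hat Y)-\langle\nabla F(\hat Y),Y'-\hat Y\rangle .
$$

We have $\Delta\ge0$ and $\Delta(Y')=o(\|Y'-\hat Y\|)$.

Any prescribed pair $(\hat Y,\Lambda)$ arises from the squared loss $F=\frac12\|\cdot-\hat Y-\beta\Lambda\|^2$. In that case $\Delta(Y')=\frac12\|Y'-\hat Y\|^2$.

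## A.2 PROOF OF LEMMA 3.2

**Choice of minimizer.** The feasible set is convex and $f$ is continuous and coercive. Hence $\mathcal O$ is relatively open and bounded, and $f=\alpha$ on $\overline{\mathcal O}\setminus\mathcal O$.

Since $\kappa$ is upper semicontinuous, $f_\epsilon$ is lower semicontinuous. It tends to $f$ uniformly on $\overline{\mathcal O}$. For small $\epsilon$, its minimum on $\overline{\mathcal O}$ is therefore attained, and only at points of $\mathcal O$. These points are local minimizers of $f_\epsilon$. A feasible path that starts at one of them and keeps $f_\epsilon$ constant cannot reach $\overline{\mathcal O}\setminus\mathcal O$, so it consists of minimizers.

Choose a minimizer with the fewest nonzero columns. Let $\hat Y$ be its prediction, use the notation of A.1, and set

$$
S:=\Lambda\Lambda^\top,\qquad q_\epsilon:=q-\epsilon\kappa\ell^2 .
$$

On a chamber $C$ we have $q(u)=u^\top Q_C^0u$.

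**Stationarity.** Varying $v$ in (4) gives $v=\psi(u)$ for every column. Scaling an unmarked column gives

$$
q(u)+\epsilon\|u\|^2=0. \tag{5}
$$

Let $(u,v)$ be a nonzero marked column in the block of $C$, and let $\phi$ be the face of $u$. We may vary $u$ in the relative interior of $\phi$, where $\kappa$ is constant. This gives $Q_C^0u-\epsilon\kappa(u)\ell(u)\ell_C\in\phi^\perp$. Taking the inner product with $u$, we conclude that

$$
Q_C^0u\in\phi^\perp+\mathbb R\ell_C,\qquad q_\epsilon(u)=0. \tag{6}
$$

Here $u\ne0$, because $v=\psi(u)$. Also $\ell(u)>0$, since otherwise $Xu=0$ and $q_\epsilon(u)=\|u\|^2>0$.

**Independence.** Suppose that $\sum_i\lambda_i(Xu_i)_+v_i^\top=0$ is a nontrivial relation among the nonzero columns. Scale column $i$ by $\sqrt{1+t\lambda_i}$. The prediction is unchanged, so $f_\epsilon$ is affine in $t$, and local minimality makes it constant. Moving $t$ until a column vanishes contradicts the choice of minimizer.

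So no such relation exists. As $v_i=\Lambda^\top(Xu_i)_+$, the matrices $(Xu_i)_+(Xu_i)_+^\top$ are linearly independent too.

**Vacating a column.** Draw an arrow $C\to C'$ between distinct chambers if some nonzero marked column in the block of $C$ has $u\in C'$. Call $C$ *free* if a directed path, possibly of length zero, leads from $C$ to a chamber with a zero marked column. Let $\mathcal T$ be the set of chambers that are not free.

A marked column $(u,v)$ with $u\in C'$ can be moved into a zero marked column of $C'$. To do so, give the two columns the values $\cos t\,(u,v)$ and $\sin t\,(u,v)$ for $0\le t\le\pi/2$. This preserves $f_\epsilon$ and the prediction.

If $C$ is free, perform these moves along a shortest path from $C$, starting with its last arrow. We reach a minimizer with prediction $\hat Y$ and a zero marked column in the block of $C$. For $u\in C$ and $t>0$, replacing that column by $t(u,\psi(u))$ changes $f_\epsilon$ by $\frac\beta2t^2q_\epsilon(u)+o(t^2)$. Hence

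$$
q_\epsilon\ge0\quad\text{on every free chamber.} \tag{7}
$$

**Part (a).** If $\mathcal T=\emptyset$, then $q\ge q_\epsilon\ge0$ everywhere. By (5), the unmarked columns vanish. By (4) and (6), the minimizer has $f_\epsilon=f_0$. By (4) again, every finite network has objective at least $f_0$, so $f_0\le p^*$.

**Part (b).** The blocks of $\mathcal T$ contain $m_0|\mathcal T|$ marked columns, all nonzero. Let $(u,v)$ be one of them, in the block of $C$. The face $\phi$ of $u$ is enclosed, since otherwise $C$ would have an arrow to a free chamber.

The matrix $Q_C^0$ may be singular, and we deal with its kernel first. Put

$$
K:=\ker Q_C^0\cap\ell_C^\perp\cap\mathrm{span}\,\phi .
$$

Choose $u'\in(u+K)\cap\phi$ with $\kappa(u')$ maximal, and let $\phi'\subseteq\phi$ be its face.

We claim that $K\cap\mathrm{span}\,\phi'=\{0\}$. A nonzero vector $x$ in this space satisfies $x=M_C^\top SM_Cx$. Since $M_C=D_jX$ for the pattern $j$ of $C$, it follows that $Xx\ne0$. Moving from $u'$ along $x$ or $-x$ then reaches the relative boundary of $\phi'$, where $\kappa$ is larger. This contradiction proves the claim.

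The face $\phi'$ is also enclosed. We already know this if $\phi'=\phi$. Otherwise $\kappa(u')>\kappa(u)$, while $q(u')=q(u)$ and $\ell(u')=\ell(u)>0$. Then $q_\epsilon(u')<0$, and by (7) no free chamber contains $u'$.

Let $\mathcal N:=\phi'^\perp+\mathbb R\ell_C$. By the claim, $Q_C^0$ is injective on $\mathcal N^\perp$. Since $Q_C^0$ is symmetric, the map

$$
x\mapsto Q_C^\eta x\bmod\mathcal N
$$

is onto $\mathbb R^d/\mathcal N$ at $\eta=0$. Its kernel therefore varies continuously near $\eta=0$. By (6), the kernel at $\eta=0$ contains $u$. So there are vectors $u_\eta\to u$ with $Q_C^\eta u_\eta\in\mathcal N$.

For small $\eta>0$, the matrices $(M_Cu_\eta)(M_Cu_\eta)^\top$ lie in $\mathcal V(\mathcal T,S,\eta)$. They converge to $m_0|\mathcal T|$ linearly independent matrices, so they are themselves independent when $\eta$ is small. $\square$

## A.3 TWO DIMENSION BOUNDS

Fix $\mathcal T$, $S$ and a regular $\eta$, and write $Q_\phi=Q_\phi^\eta$.

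To each flat $L$ of codimension $r\le2$ we attach *tests* $\iota$. Each test has a function $\chi_\iota$ from chambers to $\{\pm1\}$.

- If $r=0$, there is one test, with $\chi_\iota=1$.
- If $L=H_k$, there is one test, with index $k$ and $\chi_\iota=s_k$.
- If $r=2$, let $k_0:=\min I(L)$. There is one test for each index $k\in I(L)\setminus\{k_0\}$, with $\chi_\iota=s_ks_{k_0}$.

For a face $\phi$ spanning $L$, we select a set $\mathcal C(\iota,\phi)$ of $2^r$ chambers containing $\phi$. If $r\le1$, we take all of them. If $r=2$, the chambers around $\phi$ correspond to the $2|I(L)|$ sectors in the plane $\mathbb R^d/L$, and we take the four that border $H_k/L$. Their signs are

$$
s_k=\delta_1,\qquad s_j=\delta_2\tau_j\quad(j\in I(L)\setminus\{k\}),\qquad s_j=s_j(\phi)\quad(j\notin I(L)). \tag{8}
$$

Here $(\delta_1,\delta_2)$ ranges over $\{\pm1\}^2$, and $\tau_j$ is the sign of $a_j^\top x$ at a fixed point $x\in H_k\setminus L$.

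In the rest of this subsection, a sum over $\phi$ for a given test runs over the enclosed faces that span its flat. For these faces, $\mathcal C(\iota,\phi)\subseteq\mathcal T$.

**Lemma A.1.** *For any subspaces $(W_C)_{C\in\mathcal T}$ of a finite-dimensional space,*

$$
\sum_\iota\dim\sum_\phi\ \bigcap_{C\in\mathcal C(\iota,\phi)}W_C\ \le\ \sum_{C\in\mathcal T}\dim W_C .
$$

*Proof.* If $\iota'\ne\iota$ and the codimension of $\iota'$ is at most that of $\iota$, then

$$
\sum_{C\in\mathcal C(\iota,\phi)}\chi_\iota(C)\chi_{\iota'}(C)=0. \tag{9}
$$

This is immediate for $r\le1$. For $r=2$, (8) gives $\chi_\iota=\pm\delta_1\delta_2$. The sum can thus be nonzero only if $\chi_{\iota'}=s_ks_j$ with $j\in I(L)\setminus\{k\}$. In that case the flat of $\iota'$ is $H_k\cap H_j=L$. This forces $j=k_0$, and so $\iota'=\iota$.

For each $\iota$, choose a basis of the corresponding space on the left, with each basis vector $w$ taken from the intersection belonging to some $\phi$. Associate with $w$ the tuple

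$$
\big(\chi_\iota(C)\,\mathbb 1\{C\in\mathcal C(\iota,\phi)\}\,w\big)_{C\in\mathcal T}\ \in\ \bigoplus_{C\in\mathcal T}W_C .
$$

It suffices to show that these tuples are independent. In a nontrivial relation, take a test $\iota'$ of least codimension with a nonzero coefficient, and apply the map $(w_C)\mapsto\sum_C\chi_{\iota'}(C)w_C$. By (9), all other tests drop out. What remains is a nontrivial relation among the basis vectors for $\iota'$, which is impossible. $\square$

Next let $\phi$ span $L$, and fix $\nu\in L^\perp$. For $(t,\gamma,h)\in\mathbb R\times\mathbb R\times\mathbb R^n$, consider the system

$$
w\in L,\qquad z=M_\phi(w+t\nu)+h,\qquad (1+\eta)w-M_\phi^\top Sz-\gamma\ell_\phi\in L^\perp . \tag{10}
$$

After substituting for $z$, this is a linear system for $w\in L$ whose matrix is the compression of $Q_\phi$ to $L$. By regularity it has a unique solution. Write $z_\phi^\nu(t,\gamma,h)$ for its $z$-component, which is linear in $(t,\gamma,h)$.

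**Lemma A.2.** *For each test $\iota$, with flat $L$, choose $\nu_\iota\in L^\perp$ and a subspace $E_\iota\subseteq\mathbb R^{2+n}$ of dimension at most $4$. Then*

$$
\sum_\iota\dim\sum_\phi\mathrm{Sym}\big(z_\phi^{\nu_\iota}(E_\iota)\big)\le66\,|\mathcal T|.
$$

*Proof.* We build a single family of linear systems. For each test, some member of the family reproduces (10). A generic member then does at least as well for all tests at once.

**The family.** The unknown is

$$
y=(w,w',z,\theta)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^n\times\mathbb R^{11}.
$$

A parameter $\pi$ consists of a linear map $A:\mathbb R^{2d+n+11}\to\mathbb R^{2d+n}$ together with, for each $j\in[N]$, vectors $b_j,b_j'\in\mathbb R^{2d+n}$ and a linear functional $\rho_j$ of $y$. The parameters form a vector space. For a chamber $C$, define

$$
A_C(\pi)y:=Ay+\sum_js_j(C)\Big[(a_j^\top w)b_j+(a_j^\top w')b_j'+\rho_j(y)\,(a_j,0,0)\Big]. \tag{11}
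$$

Fix a test $\iota$ with flat $L$, and let $\Pi$ be the orthogonal projection onto $L^\perp$. We define a linear map $\Gamma$ into a space $G$ of dimension at most $3$.

- For $r=0$, let $G=\{0\}$.
- For $r=1$, let $\Gamma y=\rho_k(y)\in G=\mathbb R$.
- For $r=2$, let $G=\mathbb R\times\mathrm{span}\{a_j:j\in I(L)\setminus\{k\}\}$ and

$$
\Gamma y=\Big(\rho_k(y),\ \sum_{j\in I(L)\setminus\{k\}}\tau_j\rho_j(y)a_j\Big).
$$

For each $\phi$, pick one chamber $C\in\mathcal C(\iota,\phi)$ and set

$$
B_{\iota,\phi}(\pi)y:=\big(A_C(\pi)y,\ \Pi w,\ \Pi w',\ \Gamma y\big)\in\mathbb R^{2d+n}\times L^\perp\times L^\perp\times G .
$$

Suppose that the last three components vanish. For every chamber in $\mathcal C(\iota,\phi)$, the terms of (11) with $j\in I(L)$ then sum to zero; for $r=2$ this follows from (8). The other terms are the same for all these chambers. Therefore

$$
\ker B_{\iota,\phi}(\pi)\subseteq\bigcap_{C\in\mathcal C(\iota,\phi)}\ker A_C(\pi)\qquad\text{for every }\pi. \tag{12}
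$$

**A member adapted to $\iota$.** Write $\nu=\nu_\iota$ and split

$$
\theta=(\theta^0,\theta^1,\theta^2,\theta^3)\in\mathbb R^4\times\mathbb R^2\times\mathbb R^2\times\mathbb R^3 .
$$

Let $(t,\gamma,h)$ be the image of $\theta^0$ under a linear surjection onto $E_\iota$. Fix a linear surjection $J:\mathbb R^2\to L^\perp$, and a vector $\omega\in L$ with $a_j^\top\omega\ne0$ for all $j\notin I(L)$. Define the parameter $\pi_\iota$ by

$$
Ay=\Big((1+\eta)w-\tfrac12X^\top Sz+J\theta^1,\ \ w'-t\omega+J\theta^2,\ \ z-\tfrac12X(w+t\nu)-h\Big)
$$

and, for $j\notin I(L)$, by

$$
b_j=(0,0,-g_j),\qquad b_j'=\frac{a_j^\top\nu}{a_j^\top\omega}\,b_j,\qquad \rho_j(y)=-g_j^\top Sz-\gamma .
$$

For $j\in I(L)$, take $b_j=b_j'=0$, and let each $\rho_j$ be zero or a coordinate of $\theta^3$, chosen so that $\Gamma$ is onto $G$. The parameter $\pi_\iota$ does not depend on $\phi$. For $C\supseteq\phi$, the three blocks of $A_C(\pi_\iota)y$ are

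$$
\begin{aligned}
&(1+\eta)w-M_\phi^\top Sz-\gamma\ell_\phi+J\theta^1+\sum_{j\in I(L)}s_j(C)\rho_j(y)a_j,\\
&w'-t\omega+J\theta^2,\\
&z-M_\phi w-h-\tfrac t2X\nu-\sum_{j\notin I(L)}s_j(\phi)\frac{a_j^\top\nu}{a_j^\top\omega}(a_j^\top w')\,g_j .
\end{aligned}
$$

We claim that $B_{\iota,\phi}(\pi_\iota)$ attains any prescribed value, even with $\theta^0$ fixed.

1. Choose $\theta^3$ to match $\Gamma y$.
2. Choose $w'$ and $\theta^2$ to match $\Pi w'$ and the second block.
3. The component $\Pi w$ is prescribed, and the third block expresses $z$ as $M_\phi w$ plus a known vector. Since $Q_\phi$ is nondegenerate on $L$, the $L$-component of the first block determines the rest of $w$.
4. Choose $\theta^1$ to match the $L^\perp$-component of the first block.

When the prescribed value is zero, we get $w'=t\omega$. The third block then reads $z=M_\phi(w+t\nu)+h$, so $(w,z)$ solves (10). Hence the projection $y\mapsto z$ maps $\ker B_{\iota,\phi}(\pi_\iota)$ onto $z_\phi^\nu(E_\iota)$. It follows that

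$$
\dim\sum_\phi\mathrm{Sym}\big(\ker B_{\iota,\phi}(\pi)\big)\ \ge\ \dim\sum_\phi\mathrm{Sym}\big(z_\phi^{\nu_\iota}(E_\iota)\big) \tag{13}
$$

at $\pi=\pi_\iota$.

**A generic member.** Each $B=B_{\iota,\phi}(\pi)$ is onto at $\pi_\iota$. The projector $I-B^\top(BB^\top)^{-1}B$ onto its kernel is thus a rational function of $\pi$ that is defined at $\pi_\iota$.

The left side of (13) is the rank of the symmetrized products of columns of each projector, taken over all $\phi$. A minor of these products that is nonzero at $\pi_\iota$ is a nonzero rational function. So (13) holds for all $\pi$ outside a proper algebraic subset.

Likewise, each $A_C(\pi)$ is onto outside a proper algebraic subset, as we see by taking $A$ onto and all other parameters zero. There are finitely many tests and chambers, so one parameter $\pi$ has all these properties.

For this $\pi$, every $\ker A_C(\pi)$ has dimension $11$, so $W_C:=\mathrm{Sym}(\ker A_C(\pi))$ has dimension $66$. The result now follows from (12), (13) and Lemma A.1. $\square$

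## A.4 PROOF OF LEMMA 3.3

We choose the data of Lemma A.2 so that

$$
\mathcal V':=\sum_\iota\sum_\phi\mathrm{Sym}\big(z_\phi^{\nu_\iota}(E_\iota)\big)
$$

contains $\mathcal V(\mathcal T,S,\eta)$.

**Choice of $\nu_\iota$ and $E_\iota$.** Let $\phi\subseteq C$ span $L$, let $\nu\in L^\perp$, and put

$$
h_C:=(M_C-M_\phi)\nu=\sum_{j\in I(L)}s_j(C)(a_j^\top\nu)g_j .
$$

The matrix $M_C-M_\phi$ vanishes on $L$, its transpose maps into $L^\perp$, and $\ell_C-\ell_\phi\in L^\perp$. Comparing with (10) gives

$$
x\in t\nu+L,\quad Q_Cx\in\gamma\ell_C+L^\perp\quad\Longrightarrow\quad M_Cx=z_\phi^\nu(t,\gamma,t\,h_C). \tag{14}
$$

For fixed $L$ and $\nu$, the vector $h_C$ depends only on the signs $s_j(C)$ with $j\in I(L)$. We use the same $\nu$ for all tests of a flat, as follows.

- For $r=0$, take $\nu=0$ and $E_\iota=\mathrm{span}\{(0,1,0)\}$.
- For $L=H_k$, take $\nu=a_k$. Let $E_\iota$ be spanned by $(0,1,0)$ and the two vectors $(1,0,h_C)$.
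- For $r=2$, take $\nu\in L^\perp$ that is not a multiple of any of the finitely many vectors $\Pi Q_C^{-1}a_j$. The number of vectors $(1,0,h_C)$ is at most $2|I(L)|\le4(|I(L)|-1)$. Distribute them among the $|I(L)|-1$ tests, at most four to each, and let $E_\iota$ be the span of those assigned to $\iota$.

Fix $C\in\mathcal T$, and let $\mathcal G$ be the space of symmetric matrices $H$ with

$$
(M_CQ_C^{-1})\,H\,(M_CQ_C^{-1})^\top\in\mathcal V' .
$$

We must show that $\mathrm{Sym}(\phi^\perp+\mathbb R\ell_C)\subseteq\mathcal G$ for every enclosed face $\phi\subseteq C$. If $\phi$ is $C$ itself or a wall, this follows directly from (14).

**Ridges.** Let $\phi\subseteq C$ be an enclosed ridge spanning $L$. The two walls of $C$ containing it are enclosed. Let $a_k$ and $a_l$ be their normals, so that $a_ka_k^\top,a_la_l^\top\in\mathcal G$.

The forms $Q_C$ and $Q_\phi$ agree on $L$, where they are nondegenerate. So there is $x\in\nu+L$ with $a:=Q_Cx\in L^\perp$, and (14) gives $aa^\top\in\mathcal G$. By the choice of $\nu$, the vector $a$ is a multiple of neither $a_k$ nor $a_l$. These three squares therefore span $\mathrm{Sym}(\phi^\perp)$, which lies in $\mathcal G$.

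**General faces.** Let $\phi\subsetneq C$ be enclosed. All walls and ridges of $C$ containing $\phi$ are enclosed. The inner normal cone of $C$ at $\phi$ is a pointed polyhedral cone spanning $\phi^\perp$. Its extreme rays are normal to those walls, and its two-dimensional faces span the normal spaces of those ridges.

Consider a symmetric bilinear form on $\phi^\perp$ that vanishes on the span of each extreme ray and of each two-dimensional face. An extreme ray and the two-dimensional faces containing it together span $\phi^\perp$, because the edges at a vertex of a polytope span its affine hull. Each extreme ray thus lies in the radical of the form, and so the form is zero.

By duality, $\mathrm{Sym}(\phi^\perp)$ is spanned by the corresponding spaces for walls and ridges, and hence lies in $\mathcal G$. The remaining generators of $\mathrm{Sym}(\phi^\perp+\mathbb R\ell_C)$ are $\ell_C\ell_C^\top$ and the matrices $a_k\ell_C^\top+\ell_Ca_k^\top$ for those walls. They lie in $\mathcal G$ by the wall case.

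Thus $\mathcal V(\mathcal T,S,\eta)\subseteq\mathcal V'$, and Lemma A.2 gives the bound. $\square$

## A.5 PROOF OF THEOREM 3.1

Mark any $67$ columns in each chamber block, and let $\mathcal O$ be a component of $\{f<\alpha\}$. For every small $\epsilon>0$, Lemmas 3.2(b) and 3.3 give $67|\mathcal T|\le66|\mathcal T|$. Hence $\mathcal T=\emptyset$.

By Lemma 3.2(a), some point of $\overline{\mathcal O}$ has $f_\epsilon\le p^*$ and no nonzero unmarked column. Let $\epsilon\to0$ and pass to a convergent subsequence. The limit is supported on the marked columns and has $f\le p^*$, so $f=p^*$. Since $p^*<\alpha$, it lies in $\mathcal O$. This proves part 1.

Now let $m\ge134$, and let $\mathcal O$ and $\mathcal O'$ be components of $\{f<\alpha\}$. Using two disjoint markings, we obtain global minimizers $\xi\in\mathcal O$ and $\xi'\in\mathcal O'$ supported on disjoint sets of columns.

Along the feasible path $\sqrt{1-t}\,\xi+\sqrt t\,\xi'$, the prediction and the penalty are affine in $t$. Convexity of $F$ gives $f\le p^*<\alpha$ on the whole path, so $\mathcal O=\mathcal O'$. Finally,

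$$
\{f\le\alpha\}=\bigcap_{\delta>0}\overline{\{f<\alpha+\delta\}}
$$

is a nested intersection of compact connected sets, and is therefore connected. $\square$

## A.6 PROOF OF COROLLARIES 3.4 AND 3.5

For the CNN, let $X$ stack the patch matrices and let $v=\mathrm{vec}(V)$. For self-attention, let $X$ stack the matrices $X_i\otimes X_i$, and let $u=\mathrm{vec}(U)$ and $v=\mathrm{vec}(V)$.

In both cases the cones are those of $X$, and the penalty is that of (2). The network outputs are a fixed linear function of $\sum(Xu)_+v^\top$. Composing the loss with this linear map preserves convexity, differentiability and non-negativity, so Theorem 3.1 applies. $\square$

## A.7 PROOF OF THEOREM 4.1

**Upper bound.** The minimum in (1) is attained, and by Carathéodory's theorem it is attained by a finite network. Take such a network with the fewest nonzero columns.

The stationarity and independence arguments of A.2 apply with $\epsilon=0$. They show that the nonzero columns of block $j$ satisfy $v=R^\top u$, where $R:=X^\top D_j\Lambda$, and that their products $uv^\top=uu^\top R$ are linearly independent. If $R$ has rank $r\le c$, the space $\{HR:H=H^\top\}$ has dimension

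$$
\binom{d+1}2-\binom{d-r+1}2=dr-\binom r2\le m^\star .
$$

So no block has more than $m^\star$ nonzero columns.

**Lower bound.** Write $u=(x,y)\in\mathbb R^{d-c}\times\mathbb R^c$. Let $\mathcal M$ be the connected component of $\{\|x\|=\|y\|=1\}$ containing the points $(e_1,y)$. These points lie in one component because $c\ge2$.

Comparing $(x,y)$ with $(x,-y)$ shows that the matrices $uy^\top$, $u\in\mathcal M$, span all $d\times c$ matrices whose lower $c\times c$ block is symmetric. This space has dimension $m^\star$. The determinant of $m^\star$ such matrices, in a basis of that space, is thus a nonzero analytic function on the connected manifold $\mathcal M^{m^\star}$. It cannot vanish identically on the open set

$$
e_1^\top x_i>0\ \ \text{for all }i,\qquad x_i^\top x_j>y_i^\top y_j\ \ \text{for }i\ne j .
$$

This set is nonempty, since we may take all $x_i=e_1$ and the $y_i$ distinct. Choose $u_1,\dots,u_{m^\star}$ from it with the matrices $u_iy_i^\top$ independent.

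The cone generated by the $u_i$ is pointed, so it equals $\{u:Xu\ge0\}$ for some $X$ of full column rank. Keep only the pattern $D=I$. Choose $\Lambda$ with $\Lambda^\top Xu=\sqrt2\,y$ for all $u=(x,y)$. Put $\hat Y:=\sqrt2\,X\sum_iu_iy_i^\top$, and use the squared loss of A.1.

For coefficients $\lambda_i\ge0$,

$$
q\Big(\sum_i\lambda_iu_i\Big)=\sum_{i\ne j}\lambda_i\lambda_j\big(x_i^\top x_j-y_i^\top y_j\big)\ge0,
$$

with equality only on the rays of the $u_i$. By (4), the optimal value is $f_0$. A network attains it exactly when its prediction is $\hat Y$ and each column is a non-negative multiple of some $(u_i,\sqrt2\,y_i)$.

Since $X$ is injective and the matrices $u_iy_i^\top$ are independent, all $m^\star$ rays must occur. The convex solution is $\sqrt2\sum_iu_iy_i^\top$. It has rank $c$, because the $y_i$ span $\mathbb R^c$ and so its lower block is positive definite. $\square$

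## A.8 PROOF OF PROPOSITION 4.2

Take

$$
X=\begin{bmatrix}1&0\\0&1\\-1&1\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}1/2&\sqrt3/2\\1&-\sqrt3/2\\-1/2&0\end{bmatrix}.
$$

There are six patterns, one for each chamber. Writing $u=(x,y)$, we compute $q$ on each of them.

| Chamber | $q(u)$ |
|---|---|
| $C_1:\ 0\le y\le x$ | $y(2x-3y)/4$ |
| $C_2:\ 0\le x\le y$ | $x(2y-3x)/4$ |
| $C_3:\ x\le0\le y$ | $(3x^2-2xy)/4$ |
| $C_4:\ x\le y\le0$ | $x^2+y^2-(y-x)^2/4$ |
| $C_5:\ y\le x\le0$ | $x^2+y^2$ |
| $C_6:\ y\le0\le x$ | $y^2$ |

For $i=1,2$, fill the block of $C_i$ with $m$ copies of $(e_i,\psi(e_i))/\sqrt m$, and set all other blocks to zero. The resulting prediction $\hat Y$ does not depend on $m$. With the squared loss of A.1, this point has $f=f_0$.

The function $q$ is non-negative on $C_3,\dots,C_6$. For $i=1,2$, it is also non-negative on a neighborhood of $e_i/\sqrt m$ in $C_i$. By (4), the point is a local minimum.

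To see that it is not global, replace the block of $C_1$ by the single column $(e_1,\psi(e_1))$ in the block of $C_6$. This leaves $f$ unchanged. Then place $t(u,\psi(u))$ in the block of $C_1$, with $u=(1,1)$. By (4), the objective becomes $f_0-\beta t^2/8+O(t^4)$, which is less than $f_0$ for small $t>0$. $\square$
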